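# A Short Convergence Proof for the Improved Relaxed CQ Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Li [*Improved relaxed CQ methods for solving the split feasibility problem*, Advanced Modeling and Optimization **13** (2011), no. 2] proved that two relaxed CQ methods with optimal step lengths converge to a solution of the split feasibility problem. The assumptions are that the two sets are level sets of finite convex functions on Euclidean spaces, that a solution exists, and that the prediction step sizes are bounded away from zero. This note gives a short proof of the same theorem under the same assumptions. Both optimal step lengths are handled by the inequality $t^2\ge 2t-1$, and both constraints by the subgradient inequality at a reflected point. No Lipschitz estimate, comparison of projection residuals or bound on subgradients is needed.

**Keywords.** Split feasibility problem, relaxed CQ algorithm, Fejér monotonicity.

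**Mathematics Subject Classification:** 65K10, 90C25, 90C30

## 1 Introduction

Given nonempty closed convex sets $C\subseteq R^N$ and $Q\subseteq R^M$ and a real $M\times N$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of

$$C^*=\{x\in C\mid Ax\in Q\}.$$

Byrne's CQ algorithm [2] solves it by projecting onto $C$ and $Q$. Yang [14] replaced these sets by halfspaces built from subgradients. Qu and Xiu [11] added a correction step and a line search, so that $\|A\|$ need not be known. Li [10] then proposed two methods, of which the first optimizes the length of the correction step and the second follows it with an optimized extension step. The main result of [10], Theorem 4.1, is that both methods converge when $C^*\ne\emptyset$ and the prediction step sizes have a positive lower bound.

The proof in [10] passes through five auxiliary functions of the step lengths and takes its key lower bound from [9]. To identify cluster points, it uses a comparison of projection residuals at different step sizes, a uniform Lipschitz bound for the relaxed operators, and the local boundedness of subdifferentials. The proof below needs none of these. It rests on three observations.

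1. The inequality $t^2\ge 2t-1$ compares each optimal step with the unit step. For the unit correction step, the required estimate is just the line search condition, squared. One computation therefore covers both methods.
2. The projection inequality at the predictor, which is needed for the descent estimate anyway, also bounds the residual of the constraint $Ax\in Q$. One only has to test it at a solution.
3. If $b$ satisfies the linearization at $a$ of a convex constraint $h\le0$, then $2h(a)\le h(2a-b)$. No subgradient appears in this inequality, so it passes to the limit by continuity.

Several ingredients come from earlier work. The correction step belongs to the projection and contraction methods of He [8] and Sun [13]. Inequality (3.6), the completion of the square in (3.10) and the bound $\beta_k^*>1/2$ are standard in that theory [3, 9, 10]. Dong, Gibali and Jiang [5] give a compact analysis of such a correction step for a fixed monotone Lipschitz operator, without the extension step. They estimate the numerator and denominator of the step length separately and identify cluster points by maximal monotonicity. The first inequality in (3.7) is a familiar one for the SFP, and it is used at the predictor in the variants [6, 7], which have different step lengths. The conclusion of Lemma 2.1 is also known, and is usually deduced from bounded subgradients, as in [1, Lemma 5.1]. What this note contributes is the shorter route through the three observations.

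Section 2 fixes the setting and proves the limit lemma. Section 3 states the methods and estimates one iteration. Section 4 proves the theorem, and Section 5 concludes.

## 2 Preliminaries

Let $P_\Omega$ be the projection onto a nonempty closed convex set $\Omega\subseteq R^n$. For $w\in R^n$ and $p\in\Omega$,

$$\langle w-P_\Omega(w),\,P_\Omega(w)-p\rangle\ge0,\qquad\text{and hence}\qquad \|P_\Omega(w)-p\|\le\|w-p\|. \tag{2.1}$$

We also use the fact that a convex function $R^n\to R$ is continuous [12, Corollary 10.1.1].

As in [10], the sets are

$$C=\{x\in R^N\mid c(x)\le0\},\qquad Q=\{v\in R^M\mid q(v)\le0\},$$

where $c:R^N\to R$ and $q:R^M\to R$ are convex and possibly nondifferentiable. At an iterate $x^k$, choose any subgradients $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$, and put

$$C_k=\{x\mid c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{v\mid q(Ax^k)+\langle\eta^k,v-Ax^k\rangle\le0\},$$

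$$F_k(x)=A^T(I-P_{Q_k})Ax.$$

The subgradient inequality gives $C\subseteq C_k$ and $Q\subseteq Q_k$.

**Lemma 2.1.** *Let $h:R^n\to R$ be convex, and let $a_i\to a$ and $b_i\to a$. If $h(a_i)+\langle\zeta_i,b_i-a_i\rangle\le0$ with $\zeta_i\in\partial h(a_i)$ for every $i$, then $h(a)\le0$.*

**Proof:** The subgradient inequality at the reflected point $2a_i-b_i$ gives

$$h(2a_i-b_i)\ \ge\ h(a_i)+\langle\zeta_i,a_i-b_i\rangle\ \ge\ 2h(a_i).$$

By continuity, $h(a)\ge2h(a)$. □

## 3 The improved relaxed CQ methods

We write $y^k$ and $z^k$ for the points called $x^k_{\rm I}$ and $x^k_{\rm II}$ in [10]. Fix $x^0\in R^N$, $\mu\in(0,1)$, and intervals $[\delta_L,\delta_U]$ and $[\gamma_L,\gamma_U]$ contained in $(0,2)$.

**Algorithm 1.**

*Step 1. Prediction.* Take $\alpha_k>0$ and $y^k$ satisfying

$$y^k=P_{C_k}[x^k-\alpha_kF_k(x^k)],\qquad \alpha_k\|F_k(x^k)-F_k(y^k)\|\le\mu\|x^k-y^k\|. \tag{3.1}$$

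*Step 2. Stopping criterion.* Stop if $y^k=x^k$.

*Step 3. Correction.* With $\delta_k\in[\delta_L,\delta_U]$, set

$$d^k=x^k-y^k-\alpha_k[F_k(x^k)-F_k(y^k)],\qquad \beta_k^*=\frac{\langle x^k-y^k,d^k\rangle}{\|d^k\|^2},\qquad\beta_k=\delta_k\beta_k^*, \tag{3.2}$$

$$z^k=P_{C_k}[x^k-\beta_k\alpha_kF_k(y^k)]. \tag{3.3}$$

The next iterate is $x^{k+1}=z^k$.

**Algorithm 2.** Compute $y^k$ and $z^k$ by Steps 1–3, and obtain the next iterate as follows.

*Step 4. Extension.* With $\gamma_k\in[\gamma_L,\gamma_U]$, set

$$\rho_k^*=\frac{\|x^k-z^k\|^2+\beta_k\alpha_k\langle z^k-y^k,F_k(y^k)\rangle}{\|x^k-z^k\|^2},\qquad\rho_k=\gamma_k\rho_k^*, \tag{3.4}$$

$$x^{k+1}=P_{C_k}[x^k-\rho_k(x^k-z^k)]. \tag{3.5}$$

**Remark 3.1.** Since $z^k\in C_k$, Algorithm 1 is (3.5) with $\rho_k=1$. For that algorithm we put $\gamma_L=\gamma_U=1$. The stopping test in [10] is $\|x^k-y^k\|\le\varepsilon$, which only truncates the sequences studied here.

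Put $v^k=P_{Q_k}(Ay^k)$. In the rest of this section we fix $k$, omit it from the iterates and parameters, and write

$$e=x-y,\qquad u=x-z,\qquad g=\alpha F_k(y)=\alpha A^T(Ay-v).$$

**Lemma 3.1.** *For every $w\in C_k$ and $x^*\in C^*$,*

$$\langle g,y-w\rangle\le\langle d,y-w\rangle, \tag{3.6}$$

$$\alpha\|Ay-v\|^2\le\langle g,y-x^*\rangle\le\langle d,y-x^*\rangle. \tag{3.7}$$

**Proof:** Since $d-g=[x-\alpha F_k(x)]-y$, inequality (3.6) is (2.1) for the projection defining $y$. Taking $w=x^*$ gives the second inequality in (3.7). The first follows from (2.1) and $Ax^*\in Q_k$, because

$$\langle g,y-x^*\rangle=\alpha\|Ay-v\|^2+\alpha\langle Ay-v,\,v-Ax^*\rangle.\qquad\square$$

**Lemma 3.2.** *Let $x^*\in C^*$ and $y\ne x$. For either algorithm, $x^{k+1}$ is well defined and*

$$\|x^{k+1}-x^*\|^2\le\|x-x^*\|^2-\tau\|x-y\|^2, \tag{3.8}$$

*where $\tau=\gamma_L(2-\gamma_U)\,\delta_L(2-\delta_U)\,(1-\mu^2)>0$.*

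**Proof:** The condition in (3.1) says that $\|e-d\|\le\mu\|e\|$. Hence $d\neq0$ and

$$(2\beta^*-1)\|d\|^2=\|e\|^2-\|e-d\|^2\ge(1-\mu^2)\|e\|^2>0. \tag{3.9}$$

In particular, $\beta>0$. Let $s=\|u\|^2+\beta\langle g,z-y\rangle$ be the numerator in (3.4). We apply in turn (3.6) with $w=z$ and $z-y=e-u$, then $\|u-\beta d\|^2\ge0$, then (3.2), and finally $(\beta^*)^2\ge2\beta^*-1$ with (3.9):

$$\begin{aligned}2s-\|u\|^2&\ge\|u\|^2+2\beta\langle d,e-u\rangle\\&\ge2\beta\langle d,e\rangle-\beta^2\|d\|^2\\&=\delta(2-\delta)(\beta^*)^2\|d\|^2\\&\ge\delta(2-\delta)(1-\mu^2)\|e\|^2>0.\end{aligned} \tag{3.10}$$

Next, (2.1) for the projection defining $z$ reads $\langle u-\beta g,z-x^*\rangle\ge0$. Since $\langle g,y-x^*\rangle\ge0$ by (3.7),

$$\langle u,x-x^*\rangle\ge\|u\|^2+\beta\langle g,z-x^*\rangle=s+\beta\langle g,y-x^*\rangle\ge s. \tag{3.11}$$

By (3.10), $s>0$. Thus $u\ne0$, and $\rho$ is well defined and positive. From (3.5), (2.1) and (3.11),

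$$\|x-x^*\|^2-\|x^{k+1}-x^*\|^2\ge2\rho\langle u,x-x^*\rangle-\rho^2\|u\|^2\ge2\rho s-\rho^2\|u\|^2. \tag{3.12}$$

For Algorithm 1, the last expression is $2s-\|u\|^2$. For Algorithm 2, where $s=\rho^*\|u\|^2$, it is

$$\gamma(2-\gamma)(\rho^*)^2\|u\|^2\ge\gamma(2-\gamma)(2\rho^*-1)\|u\|^2=\gamma(2-\gamma)(2s-\|u\|^2).$$

In both cases (3.10) gives (3.8). □

## 4 Convergence

The following is Theorem 4.1 of [10], with the case of termination made explicit.

**Theorem 4.1.** *In the setting of Section 2, suppose that $C^*\neq\emptyset$. Let $\{x^k\}$ be generated by Algorithm 1 or Algorithm 2 with $\inf_k\alpha_k=\alpha_{\min}>0$. Then either the algorithm stops at a solution of the SFP, or $\{x^k\}$ converges to a solution of the SFP.*

**Proof:** Fix $x^*\in C^*$, and suppose first that the algorithm does not stop. By (3.8), $\{x^k\}$ is bounded and $x^k-y^k\to0$. Since $\|d^k\|\le2\|x^k-y^k\|$, inequality (3.7) gives

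$$\alpha_{\min}\|Ay^k-v^k\|^2\le2\|x^k-y^k\|\,\|y^k-x^*\|\to0.$$

Choose a convergent subsequence $x^{k_i}\to x^\infty$. Then $y^{k_i}\to x^\infty$ and $v^{k_i}\to Ax^\infty$. Because $y^k\in C_k$ and $v^k\in Q_k$, Lemma 2.1 applies to $c$ with the pairs $(x^{k_i},y^{k_i})$, and to $q$ with the pairs $(Ax^{k_i},v^{k_i})$. It gives $c(x^\infty)\le0$ and $q(Ax^\infty)\le0$, so $x^\infty\in C^*$.

Now take $x^*=x^\infty$ in (3.8). The sequence $\|x^k-x^\infty\|$ is nonincreasing and has a subsequence tending to $0$. Therefore $x^k\to x^\infty$.

If the algorithm stops at step $k$, then $x^k=y^k\in C_k$ and $d^k=0$, so $Ax^k=v^k\in Q_k$ by (3.7). By the definitions of $C_k$ and $Q_k$, this means $c(x^k)\le0$ and $q(Ax^k)\le0$. □

**Remark 4.1.** The same argument allows $\inf_k\alpha_k>0$ to be weakened to $\sum_k\alpha_k=\infty$. Keeping the term $\beta\langle g,y-x^*\rangle$ in (3.11) and using (3.7) adds $2\rho\beta\alpha\|Ay-v\|^2$ to the lower bound in (3.12). By (3.9) and (3.10), $\beta^*>1/2$ and $\rho^*>1/2$, so $2\rho\beta\ge\gamma_L\delta_L/2$ for both algorithms. Summing over $k$ gives $\sum_k\alpha_k\|Ay^k-v^k\|^2<\infty$. Hence $Ay^k-v^k\to0$ along some subsequence, and it suffices to choose $\{k_i\}$ within it.

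## 5 Conclusions

Li's convergence theorem follows, under its original hypotheses, from the projection inequality (2.1), the subgradient inequality and the continuity of finite convex functions. The two algorithms share the single estimate (3.8), and the two constraints share Lemma 2.1.
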